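# Implicit Updates Can Destabilize Gradient-Corrected Temporal Difference Learning: A Sharp Threshold and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning with gradient correction (TDC) is a standard remedy for divergence in off-policy evaluation. Kim, Toulis and Laber proposed an implicit version of TDC to widen its range of stable step sizes. We ask whether the gradient correction survives this change, and show that it need not. Let $\gamma$ be the discount factor and let $\bar\rho$ bound the importance ratios. If $\gamma^2\bar\rho\ge1$, then for every pair of constant step sizes $\alpha<\beta$, however small, implicit TDC diverges on some *tabular* problem. This includes problems and step sizes at which standard TDC is stable. If $\gamma^2\bar\rho<1$, all small step sizes are stable on all problems. Above the threshold we determine the exact order of the worst-case divergence rate. We then show that a fully implicit update, at the same order of cost, repairs the algorithm. It is stable on every problem under one condition on $\alpha$, $\beta$ and $\bar\rho$. Its finite-time error bound holds without projection, at all times, with polynomial constants.

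## 1 Introduction

Off-policy temporal difference (TD) learning with linear features can diverge [2]. TDC [17] avoids this by correcting the TD update with an auxiliary vector learned on a faster time scale. Under Markovian sampling, finite-time bounds are known with projection [20] and without it [4, 6]. Almost sure convergence has recently been extended to eligibility traces [15]. The finite-time bounds use step sizes, constants or starting times that depend on the environment. Recent work on reducing such tuning concerns on-policy TD [10, 11].

Implicit updates evaluate part of the increment at the next iterate. They stabilize stochastic gradient descent [19] and were brought to TD learning in [18]. Kim, Toulis and Laber [8] introduced implicit TDC. They proved an error bound for its projected version with arbitrary initial step sizes, and reported improved stability on Baird's counterexample.

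TDC, however, relies on a cancellation between its two updates, and the implicit step shrinks them by different sample-dependent factors. We ask whether the cancellation survives.

### 1.1 Contributions

Write $R=\gamma^2\bar\rho$. We establish:

- a sharp threshold: implicit TDC has constant step sizes $\alpha<\beta$ that are stable on all problems if and only if $R<1$, and tabular problems already force this (Theorem 4.3);
- almost sure divergence at the optimal rate $\alpha\beta^p$, where $p=\log\bar\rho/\log R$, and stretched-exponential error amplification under slowly decaying step sizes (Theorem 4.5);
- a fully implicit TDC algorithm with unprojected error bounds for every $R$ (Theorem 4.8).

| TDC variant | Any tabular problem, $\beta\le1/\bar\rho$, $\alpha$ small | One pair $\alpha<\beta$ for all problems, $R<1$ | One pair $\alpha<\beta$ for all problems, $R>1$ |
|---|---|---|---|
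| Standard | stable | yes | no |
| Implicit [8] | can diverge if $R\ge1$ | yes | no, even if tabular |
| Fully implicit | stable | yes | yes |

*Table 1. Stability with constant step sizes.*

Several ingredients come from earlier work. Truncating importance ratios is known to change the policy being evaluated, as in V-trace [3], and the particular shrinkage here resembles implicit exploration [9]. Our change of variables $w-(\alpha/\beta)u$ is the one used for mean dynamics by Lim and Lee [12]. Maei [14] gave a step size ratio condition for the mean dynamics of TDC. Luo et al. [13] applied proximal point steps to the regularized saddle-point formulation of policy evaluation on a fixed data set. Their argument needs every sampled operator to be strongly monotone, which fails for TDC. We handle Markovian noise with the Poisson equation [1] and use a cross term of the kind familiar from hypocoercivity [16].

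Sections 2 and 3 describe the algorithms, Section 4 states the results, and Section 5 gives explicit examples. Proofs are in the appendices.

## 2 Background

### 2.1 Value function

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, target policy $\pi_\star$ and behavior policy $\pi_b$. We observe one behavior trajectory $(x_n,a_n,r_n)_{n\ge1}$ and approximate the target value function by $\phi(x)^\top w$, with $w\in\mathbb R^d$. Put
$$\phi_n=\phi(x_n),\qquad d_n=\phi_n-\gamma\phi_{n+1},\qquad \rho_n=\frac{\pi_\star(a_n\mid x_n)}{\pi_b(a_n\mid x_n)},\qquad M_n=\rho_n\phi_nd_n^\top .$$
Let $M$ and $\Gamma$ be the stationary means of $M_n$ and $\phi_n\phi_n^\top$. The goal is the vector $w_\star$ for which $\xi_n=\rho_n(r_n-d_n^\top w_\star)\phi_n$ has stationary mean zero.

A problem is *tabular* if its states have distinct standard basis vectors as features, apart from terminal states, whose feature is zero.

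### 2.2 Temporal difference learning with gradient correction

With $\delta_n=r_n-d_n^\top w_n$, standard TDC in the form used in [8] is
$$w_{n+1}=w_n+\alpha_n\rho_n\{\delta_n\phi_n-\gamma(\phi_n^\top u_n)\phi_{n+1}\},\qquad u_{n+1}=u_n+\beta_n\rho_n(\delta_n-\phi_n^\top u_n)\phi_n .$$

## 3 Implicit temporal difference learning

### 3.1 Implicit TDC

Put $\alpha_n'=\alpha_n/(1+\alpha_n\rho_n\|\phi_n\|^2)$ and $\beta_n'=\beta_n/(1+\beta_n\rho_n\|\phi_n\|^2)$. The implicit TDC algorithm of [8], without projection, is
$$\begin{aligned}w_{n+1}&=w_n+\alpha_n'\rho_n\delta_n\phi_n-\alpha_n\rho_n\gamma(\phi_n^\top u_n)\{\phi_{n+1}-\alpha_n'\rho_n(\phi_n^\top\phi_{n+1})\phi_n\},\\ u_{n+1}&=u_n+\beta_n'\rho_n(\delta_n-\phi_n^\top u_n)\phi_n .\end{aligned}\tag{1}$$
In a tabular problem with constant $\beta$, the vector $u_n$ tracks the TD error of the distorted policy
$$\pi^{\beta}(a\mid x)\propto\frac{\pi_\star(a\mid x)}{1+\beta\rho(x,a)} .$$
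For small $\alpha$, the primary update still uses $\pi_\star$. This mismatch causes the divergence.

### 3.2 Fully implicit TDC

We evaluate both increments entirely at the next iterate. With $\tilde\delta_n=r_n-d_n^\top w_{n+1}$ and $h_n=\phi_n^\top u_{n+1}$, set
$$w_{n+1}=w_n+\alpha_n\rho_n(\tilde\delta_n\phi_n-\gamma h_n\phi_{n+1}),\qquad u_{n+1}=u_n+\beta_n\rho_n(\tilde\delta_n-h_n)\phi_n .\tag{2}$$

**Lemma 3.1.** *If $\alpha_n\le\beta_n$, then (2) has a unique solution, computable in $O(d)$ operations from*
$$\begin{pmatrix}1+\alpha_n\rho_nd_n^\top\phi_n&-\alpha_n\rho_n\gamma d_n^\top\phi_{n+1}\\-\beta_n\rho_n\|\phi_n\|^2&1+\beta_n\rho_n\|\phi_n\|^2\end{pmatrix}\begin{pmatrix}\tilde\delta_n\\h_n\end{pmatrix}=\begin{pmatrix}\delta_n\\\phi_n^\top u_n\end{pmatrix}.$$

## 4 Theoretical analysis

Fix $\gamma\in(0,1)$ and $\bar\rho\ge1$. A *problem* is an instance satisfying the following assumption.

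**Assumption 4.1.** The behavior chain, with kernel $P_b$, is irreducible and aperiodic with stationary law $\mu$. We have $\pi_\star\le\bar\rho\,\pi_b$ and $\|\phi(x)\|\le1$. The matrices $\Gamma$ and $M$ are nonsingular.

**Definition 4.2.** An algorithm with constant step sizes is *stable* on a problem if, with zero rewards, $\mathbb E(\|w_n\|^2+\|u_n\|^2)\to0$ from every initial condition.

The difference of two runs on the same data obeys the zero-reward recursion. Stability therefore means that the algorithm forgets its initialization, whatever the rewards.

### 4.1 Stability threshold of implicit TDC

**Theorem 4.3 (Sharp threshold).**

*(a) Let $R\ge1$ and $0<\alpha_0<\beta$. There is a tabular problem with two actions on which implicit TDC is unstable for every $\alpha\in(0,\alpha_0]$. With zero rewards, a suitable initial state, $u_1=0$ and $w_1$ outside a hyperplane,*
$$\limsup_n n^{-1}\log\mathbb E\|w_n\|>0 .$$

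*(b) Let $R<1$. There is $\beta_0=\beta_0(\gamma,\bar\rho)>0$ such that implicit TDC and standard TDC are stable on every problem whenever $0<\alpha\le\beta\le\beta_0$.*

**Remark 4.4.** The Cauchy–Schwarz inequality gives $w^\top Mw\ge(1-\sqrt R)\,w^\top\Gamma w$. So when $R<1$, the mean dynamics of uncorrected TD are already stable. Implicit TDC has universally stable step sizes only in a regime where no gradient correction is needed.

The divergence is not caused by rare trajectories, and its rate can be determined.

**Theorem 4.5 (Rate of divergence).** *Let $R>1$, $p=\log\bar\rho/\log R$, and let rewards be zero. There are $c,C,\eta>0$, depending only on $\gamma$ and $\bar\rho$, for which implicit TDC satisfies the following.*

*(a) Let $\beta>0$ and $\hat\beta=\min(\beta,1)$. There is a tabular problem with at most $C\log(2/\hat\beta)$ states on which, for every $\alpha\le\eta\hat\beta$, the run from a suitable state with $w_1=\mathbf 1$, $u_1=0$ satisfies*
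$$\limsup_n n^{-1}\log\|w_n\|\ge c\alpha\hat\beta^p\quad\text{almost surely.}$$

*(b) Let $\alpha_n=\alpha_1n^{-\sigma}$ and $\beta_n=\beta_1n^{-\nu}$, with $0<\nu<\sigma$ and $\sigma+p\nu<1$. For each large $N$ there is a tabular problem with $O(\log N)$ states on which the run started at time $N$ from a suitable state, with $w_N=\mathbf 1$, $u_N=0$, satisfies*
$$\max_{N\le n\le2N}\|w_n\|_\infty\ge\exp\big(c\alpha_1\beta_1^pN^{1-\sigma-p\nu}\big)$$
*with probability tending to one as $N\to\infty$.*

*(c) The exponent $p$ is optimal. For every tabular problem and every $\beta\le\eta$, all sufficiently small $\alpha$ satisfy $\limsup_n n^{-1}\log\mathbb E\|w_n\|^2\le C\alpha\beta^p$.*

**Proposition 4.6 (Standard TDC).**

*(a) If $\beta\bar\rho\le1$, standard TDC is stable on each tabular problem for all sufficiently small $\alpha$.*

*(b) If $R>1$, then for all $\alpha,\beta>0$ it is unstable on some problem with $d=1$.*

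**Remark 4.7.** Theorem 4.5(a) and Proposition 4.6(a) give a problem and step sizes at which standard TDC is stable and implicit TDC diverges almost surely. This does not contradict [8], whose theorem concerns projected iterates with decaying step sizes and allows problem-dependent constants.

### 4.2 Finite-time analysis of fully implicit TDC without projection

Let $\bar\xi$ be the largest possible value of $\|\xi_n\|$. Define
$$\tau=\max_x\sum_{j\ge0}\|P_b^j(x,\cdot)-\mu\|_1,\qquad \Theta=\max\{2,\bar\rho,\beta_1,\tau,\|\Gamma^{-1}\|,\|M^{-1}\|\}.$$

**Theorem 4.8 (Finite-time bound).** *Let $\alpha_n=\alpha_1n^{-\sigma}$ and $\beta_n=\beta_1n^{-\nu}$ with $0\le\nu\le\sigma<1$. Suppose that*
$$4\bar\rho\,(1+2\bar\rho\beta_1)\,\alpha_1^2\le\beta_1^2.\tag{3}$$
*Then, on every problem and from any initial state, fully implicit TDC satisfies the following.*

*(a) With $K=\Theta^k$ for an absolute constant $k$, and for all $n\ge1$,*
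$$\mathbb E\|w_{n+1}-w_\star\|^2\le Ke^{-\alpha_1n^{1-\sigma}/K}\big(\|w_1-w_\star\|^2+\|u_1\|^2+\bar\xi^2\big)+K\bar\xi^2\beta_n .$$
*When $\sigma=\nu=0$, the algorithm is stable.*

*(b) With zero rewards, $\mathbb E\|w_n\|^2\le100\,\mathbb E(\|w_N\|^2+\|u_N\|^2)$ for all $n\ge N\ge1$.*

*(c) If $\nu=\sigma\ge1/2$, then $\mathbb E\|n^{-1}\sum_{i\le n}w_i-w_\star\|^2=O(1/n)$.*

**Remark 4.9.** Condition (3) involves no mixing time, eigenvalue or projection radius. For any $\alpha_1$, it holds for all large $\beta_1$. By Theorem 4.3(a) and Proposition 4.6(b), neither earlier algorithm admits such a condition when $R>1$. Part (b) excludes the amplification in Theorem 4.5(b).

The rate in [8] is at best close to $n^{-2/3}$, whereas (a) gives $n^{-\nu}$ for any $\nu<1$. Part (c) attains the $1/n$ order that [4, 6] obtain with environment-dependent step sizes. We do not claim that $k$ is small, or that $n^{-\nu}$ is sharp when $\sigma>\nu$.

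## 5 Numerical example

The following values come from the instability criterion (5) below, not from simulation. Take $\gamma=0.9$ and $\bar\rho=2$. On the ladder of Appendix B.1, which has $L+1$ weights, the criterion reads
$$\Big(\frac{\beta}{3+4\beta}-\frac{\alpha}{3+4\alpha}\Big)\sum_{j=1}^L1.62^{\,j}>1 .$$

| $\alpha$ | $\beta$ | Number of weights | Left side |
|---|---|---|---|
| 0.05 | 0.5 | 5 | 1.30 |
| 0.01 | 0.1 | 7 | 1.17 |
| 0.001 | 0.01 | 12 | 1.55 |

Implicit TDC diverges in each row, and also for every smaller $\alpha$. Each row satisfies (3), so fully implicit TDC is stable at the same step sizes on every problem with $\bar\rho=2$.

## 6 Conclusion

A partly implicit TDC update makes its two recursions evaluate different policies. Exactly when $\gamma^2\bar\rho\ge1$, no choice of small step sizes makes this mismatch harmless on all problems. The fully implicit update uses one TD error in both recursions and is stable under an explicit condition. Whether the repair extends to eligibility traces remains open.

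## Appendix A. Proofs of preliminary results

Throughout, $\mathcal F_n$ is the history up to and including $x_n$. Thus $w_n$ and $u_n$ are $\mathcal F_n$-measurable, and $\mathbb E(\rho_n\mid\mathcal F_n)=1$.

**Proof of Lemma 3.1.** Substituting (2) into the definitions of $\tilde\delta_n$ and $h_n$ gives the system. Dropping indices, its determinant is
$$1+\beta\rho\|\phi\|^2+\alpha\rho\,d^\top\phi+\alpha\beta\rho^2\|\phi\|^2\|d\|^2\ge1-t+t^2>0,\qquad t=\alpha\rho\|\phi\|\|d\|.\qquad\square$$

For a tabular problem, let $P$ and $P_\beta$ be the transition matrices of $\pi_\star$ and $\pi^\beta$, and let $D=\operatorname{diag}(\mu)$. All three are restricted to nonterminal states. Put $P_0=P$ and
$$S_\beta=(I-\gamma P)^\top D(I-\gamma P)+\gamma^2P^\top D(P_\beta-P).$$

**Lemma A.1.** *Fix a tabular problem with zero rewards and fix $\beta$. As $\alpha\downarrow0$, the linear recursion for second moments has spectral radius $1-2\alpha\min\operatorname{Re}\operatorname{spec}(S)+o(\alpha)$. Here $S=S_\beta$ for implicit TDC, and $S=S_0$ for standard TDC with $\beta\bar\rho\le1$.*

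**Proof.** Let $\mathcal L_\alpha$ be the one-step expectation operator on functions of $(x,w,u)$ that are quadratic forms in $(w,u)$. It is a matrix that is analytic in $\alpha$ near zero.

At $\alpha=0$ the vector $w$ is frozen. A visit to $x$ replaces $u(x)$ by $(1-b)u(x)+b\delta$, where $b\in[0,1]$ equals $\beta\rho/(1+\beta\rho)$ or $\beta\rho$, respectively. Two copies of the state chain can be coupled to meet, after which their auxiliary vectors contract to each other. Hence $(x_n,u_n)$ converges, with moments, to a stationary law depending only on $w$. So $\mathcal L_0^n$ converges to a projection $\Pi$ onto the forms $w^\top Qw$. The eigenvalue $1$ is semisimple and the others lie inside the unit disc.

In stationarity $u_n(x)$ has zero mean increment, and the action is independent of $u_n$ given $x_n$. For implicit TDC this gives
$$\mathbb E\big[\mathbf 1\{x_n=x\}u_n(x)\big]=-\mu(x)\big((I-\gamma P_\beta)w\big)(x).$$
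For standard TDC, replace $P_\beta$ by $P$. The derivative at $\alpha=0$ of the increment of $w$ therefore has stationary mean
$$-D(I-\gamma P)w+\gamma P^\top D(I-\gamma P_\beta)w=-Sw .$$
Thus $\Pi\mathcal L_0'\Pi$ acts as $Q\mapsto-(S^\top Q+QS)$. The eigenvalues splitting from a semisimple eigenvalue $1$ are $1+\alpha\lambda+o(\alpha)$, with $\lambda$ an eigenvalue of this reduced operator [7, Section II.2.3]. The claim follows. $\square$

## Appendix B. Divergence results

### B.1 The ladder

In this appendix $\rho=\bar\rho>1$ and rewards are zero. The states are $0,1,\dots,L$ and a terminal state $\dagger$, which always leads to $0$. The action *advance* moves from $x$ to $x+1$, where $L+1$ means $\dagger$. The action *quit* moves to $\dagger$.

- At $1\le x\le L$, the target always advances and the behavior advances with probability $1/\rho$.
- At $0$, the target advances with probability $1/2$ and the behavior with probability $1/(2\rho)$.

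Advancing has ratio $\rho$. Quitting has ratio $\rho_-=\rho/(2\rho-1)<1$ at $0$, and ratio zero elsewhere. With tabular features, Assumption 4.1 holds.

Start at $0$ and split the trajectory into episodes at its returns to $0$. The episodes are i.i.d. and have length at most $L+2$. The mean and variance of the length are bounded uniformly in $L$. An episode advances from $x$ with probability $q_x=\tfrac12\rho^{-x-1}$.

Write $v_x=w(x)$ and $s_x=-u(x)$, with $v_{L+1}=0$, and set
$$a=\frac{\alpha\rho}{1+\alpha\rho},\qquad b=\frac{\beta\rho}{1+\beta\rho},\qquad g=\alpha\rho\gamma .$$
By (1), an advance from $x$, with $e=v_x-\gamma v_{x+1}$ at the current values, performs
$$v_x\leftarrow v_x-ae,\qquad s_x\leftarrow s_x+b(e-s_x),\qquad v_{x+1}\leftarrow v_{x+1}+gs_x .\tag{4}$$
The last update uses the old $s_x$ and is absent for $x=L$. A quit from $0$ performs the first two updates with $e=v_0$ and with gains $a_-,b_-$ defined using $\rho_-$. Other transitions change nothing.

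Let $\bar a=q_0a+(1-q_0)a_-$ and $\bar b=q_0b+(1-q_0)b_-$. Then $q_0a=\bar a\pi_\alpha$ and $q_0b=\bar b\pi_\beta$, where
$$\pi_t=\frac12-\frac{t(\rho-\rho_-)}{2\{2+t(\rho+\rho_-)\}}$$
is strictly decreasing in $t$.

From now on, $v$ and $s$ denote values at the start of an episode. On arrival at $x\ge1$, the error in (4) is $e_x=v_x+gs_{x-1}-\gamma v_{x+1}$.

### B.2 Proof of Theorem 4.3(a)

Let $\bar G$ be the mean of the matrix applied to $(v,s)$ over one episode, and let $H=I-\bar G$. Put $e_0=v_0-\gamma\pi_\alpha v_1$. The components of $H(v,s)$ are
$$\begin{aligned}&\bar ae_0, &&\bar b\{s_0-e_0-\gamma(\pi_\alpha-\pi_\beta)v_1\},\\ &q_xae_x-q_{x-1}gs_{x-1}, &&q_xb(s_x-e_x)\qquad(1\le x\le L).\end{aligned}$$
The change of variables $(v,s)\mapsto(e,s)$ has determinant one, and $v_1=\sum_{x=1}^L\gamma^{x-1}(e_x-gs_{x-1})$.

Order the variables as $e_0,s_0,e_1,s_1,\dots$ and delete the term containing $v_1$. This leaves a lower triangular matrix $H_0$ with positive diagonal. The matrix determinant lemma gives
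$$\det H=\det H_0\,\{1-\gamma(\pi_\alpha-\pi_\beta)v_1^\circ\}.$$
Here $v_1^\circ$ is the value of $v_1$ at the point that $H_0$ maps to $(0,\bar b,0,\dots,0)$. That point has $e_0=0$, $s_0=1$ and $e_x=s_x=\Lambda^x$ for $x\ge1$, where $\Lambda=\rho g/a=\gamma\rho(1+\alpha\rho)$. Since $\Lambda-g\ge\gamma\rho$ and $\gamma\Lambda\ge R$,
$$\gamma v_1^\circ=\gamma(\Lambda-g)\sum_{j=0}^{L-1}(\gamma\Lambda)^j\ge\sum_{j=1}^LR^j .$$
Hence $\det H<0$ whenever
$$(\pi_\alpha-\pi_\beta)\sum_{j=1}^LR^j>1.\tag{5}$$
For $R\ge1$, a single large $L$ gives (5) for all $\alpha\le\alpha_0$. Then $\bar G$ has a real eigenvalue greater than one.

The block of $\bar G$ mapping $s$ to $s$ is triangular with diagonal in $(0,1)$. So a left eigenvector for this eigenvalue has nonzero $v$-part. For $u_1=0$ and $w_1$ outside a hyperplane, the mean iterate after $j$ episodes thus grows exponentially in $j$.

Each coordinate of $u_n$ is a convex combination of zero and past TD errors, so
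$$\|u_n\|_\infty\le2\max_{i\le n}\|w_i\|_\infty.\tag{6}$$
The first $j$ episodes take at most $(L+2)j$ steps. Therefore $\sum_{i\le(L+2)j+1}\mathbb E\|w_i\|$ grows exponentially in $j$. $\square$

### B.3 Proof of Theorem 4.5(a) and (b)

We find an invariant cone and a positive linear functional on it whose reciprocal is a supermartingale.

The constants $c,C$ depend only on $\gamma$ and $\rho$. We choose a small $\theta>0$ last and put $\eta=\theta^2$. To treat both parts together, assume that $\alpha_n\in[\alpha/2,\alpha]$ is nonincreasing, $\beta_n\ge\hat\beta$ with $\hat\beta\le1$, and $\alpha\le\eta\hat\beta$.

Given the start time of an episode, the time at which it would visit $x$ is determined. Let $\alpha_{(x)}$ be the step size at that time. All gains at $x$ are evaluated at that time.

**Step 1: an invariant cone.** Consider the conditions
$$v_x\ge0\ \ (x\le L),\qquad s_x\ge-2v_{x+1}\ \ (x<L),\qquad s_0\le2v_0 .$$
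Every episode preserves them. Indeed, for small $\eta$, every gain $a,a_-,g$ is at most one tenth of every gain $b,b_-$.

On arrival at $x+1$, its value is $v_{x+1}+gs_x\ge(1-2g)v_{x+1}\ge0$. A further advance, with gain $a'$, leaves at least $1-a'$ times this value. So after an episode that advances from $x<L$,
$$s_x^++2v_{x+1}^+\ge(1-b)s_x-bv_{x+1}+2(1-a')(v_{x+1}+gs_x)\ge(b-4g-2a')v_{x+1}\ge0 .$$
Also $s_0^+\le(2-b)v_0\le2(1-a)v_0\le2v_0^+$. The same bound with $a_-,b_-$ covers a quit from $0$, which also gives $s_0^+\ge(1-b_-)s_0\ge-2v_1$. All other constraints involve unchanged coordinates.

On the cone we have $s_x\ge|s_x|-4v_{x+1}$ and $|s_0|\le2(v_0+v_1)$.

**Step 2: the functional.** Choose $c_0\in(0,\frac12)$, depending only on $\rho$, such that $\frac12-\pi_{\beta_n}\ge c_0\hat\beta$. Let $L$ be the least integer with $\zeta:=R^{-L}\le\gamma c_0\hat\beta/8$. Then $\zeta\ge c\hat\beta$. Define
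$$m_x=\rho^{-x},\qquad \omega_x=\zeta m_x+m_L,\qquad J_x=\zeta\,(2+R^{-x}-\gamma^{2(L-x)})\in[\zeta,3\zeta],$$
$$f_x=\gamma^{-x}\sum_{y=x}^LR^yJ_y\quad(1\le x\le L+1),\qquad f_0=\tfrac12\gamma f_1-\zeta .$$
Then $\gamma f_1\ge1$ and $\frac14\gamma^{-x}\le f_x\le C\gamma^{-x}$ for $x\le L$. For $1\le x\le L$, direct calculation gives $m_x(f_x-\gamma f_{x+1})=\gamma^xJ_x$ and
$$\gamma^x(J_{x-1}-J_x)=\gamma^{-x}\{(R-1)\zeta m_x+(1-\gamma^2)m_L\}\ge c\,\omega_xf_x .\tag{7}$$

Set $\theta_x=\theta\omega_x/m_x\le2\theta$ and
$$k_0=\frac{\alpha_{(0)}\gamma f_1}{2\bar b},\qquad k_x=\frac{(1-\theta_x)gf_{x+1}}{b}\quad(1\le x\le L),\qquad \ell=\sum_{x=0}^L(f_xv_x+k_xs_x).$$
Since $k_L=0$, the coordinate $s_L$ plays no role, and we omit it from all estimates. For $x<L$ we have $c\alpha f_x\le k_x\le C\eta f_x$. With $\ell_x=f_xv_x+k_x|s_x|$, it follows that $\frac12\sum_x\ell_x\le\ell\le\sum_x\ell_x$ on the cone.

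We will also use $\alpha m_x\le C\eta\omega_x$, and the fact that neighboring values of $f_x$, and of $\omega_x$, are comparable.

**Step 3: the drift.** Write the change of $\ell$ over an episode as $\Delta=\sum_x\Delta_x$, where $\Delta_x$ comes from the transition out of $x$. Expectations are conditional on the start of the episode.

At $0$, the choice of $k_0$ cancels $s_0$:
$$\begin{aligned}\mathbb E\Delta_0&=-f_0\bar a(v_0-\gamma\pi_{\alpha_{(0)}}v_1)+\tfrac12\alpha_{(0)}\gamma f_1(v_0-\gamma\pi_\beta v_1)\\&=\alpha_{(0)}\Big[\zeta v_0+\big\{\tfrac12\gamma^2f_1(\tfrac12-\pi_\beta)-\tfrac12\gamma\zeta\big\}v_1\Big]+O(\alpha^2)(v_0+v_1).\end{aligned}$$
The term in braces is at least $3\zeta$, hence at least $\gamma J_0/2$.

An advance from $x\ge1$ contributes
$$\Delta_x=-\{af_x-(1-\theta_x)gf_{x+1}\}e_x+\theta_xgf_{x+1}s_x .$$
Multiplying by $q_x=m_x/(2\rho)$ gives
$$\mathbb E\Delta_x=\tfrac12\alpha_{(x)}\{-\gamma^xJ_x(v_x-\gamma v_{x+1})+\theta\omega_x\gamma f_{x+1}s_x\}+O(\alpha\omega_xf_x)\{\theta(v_x+v_{x+1})+\eta|s_{x-1}|\}.$$
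Sum over $x$. By (7) and $\alpha_{(x-1)}\ge\alpha_{(x)}$, the main terms give each $v_x$ a coefficient of at least $c\alpha\omega_xf_x$. The last line of Step 1 converts $s_x$ into $|s_x|$, and for small $\theta$ the errors are absorbed. Thus
$$\mathbb E\Delta\ge c\alpha Z,\qquad Z:=\sum_x\omega_xf_x(v_x+\theta|s_x|)\ge m_L\ell .\tag{8}$$

**Step 4: the fluctuations.** We have $|\Delta_0|\le C\alpha(v_0+v_1)$ and, for $x\ge1$,
$$|\Delta_x|\le C\alpha f_x(v_x+v_{x+1}+\theta_x|s_x|+\alpha|s_{x-1}|).$$
Let $\hat\ell_x=\ell_{x-1}+\ell_x+\ell_{x+1}$, with out-of-range terms zero. Then $|\Delta_x|\le C\theta\hat\ell_x$, so $|\Delta|\le\ell/2$. Moreover, with $0/0=0$,
$$\Delta_x^2/\hat\ell_x\le C\alpha f_x\big(\alpha v_x+\alpha v_{x+1}+\theta_x^2|s_x|+\alpha^2|s_{x-1}|\big).$$
The variable $\Delta_x$ is nonzero with probability at most $m_x$, and $m_x\theta_x^2\le2\theta^2\omega_x$. By Cauchy–Schwarz,
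$$\mathbb E\Delta^2/\ell\le6\sum_x\mathbb E\Delta_x^2/\hat\ell_x\le C\theta\alpha Z .$$
Now use $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le\frac12$, together with (8) and $m_L=\zeta^p$. For small $\theta$,
$$\mathbb E(1+\Delta/\ell)^{-1}\le\exp(-c\alpha\hat\beta^p).\tag{9}$$

**Step 5: conclusion.** The initial point lies in the cone and has $\ell=\|f\|_1$. By (6), $\ell$ is at most $C\|f\|_1$ times the running maximum of $\|w_n\|_\infty$.

For (a), the weights $k_x$ are constant. By (9), $e^{c\alpha\hat\beta^pj}/\ell$, evaluated after $j$ episodes, is a nonnegative supermartingale. It is therefore almost surely bounded. The strong law for episode lengths gives (a).

For (b), take $\alpha=\alpha_N$ and $\hat\beta=\beta_{2N}$. Our assumptions hold on $[N,2N]$ for large $N$. Between episodes the weights $k_x$, and hence $\ell$, change by a factor $1+O(\text{episode length}/N)$. The product of these factors is bounded above and below.

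With probability tending to one, $\lfloor cN\rfloor$ episodes end before time $2N-L-2$. Apply Markov's inequality and (9) to the product of the factors $(1+\Delta/\ell)^{-1}$, stopped when that time is passed. It shows that $\ell$ grows by at least $\exp(c\alpha_N\beta_{2N}^pN)$, with probability tending to one. This proves (b). $\square$

### B.4 Proofs of Theorem 4.5(c) and Proposition 4.6

**Proof of Theorem 4.5(c).** Let $\|v\|_D^2=v^\top Dv$. Jensen's inequality, $P\le\rho P_b$ and stationarity give $\|Pv\|_D\le\sqrt\rho\,\|v\|_D$. Also $|P_\beta-P|\le\beta\rho P$ entrywise. Hence
$$v^\top S_\beta v\ge\|(I-\gamma P)v\|_D^2-\beta\rho^2\|v\|_D^2 .$$
The identity $v=\sum_{i<j}(\gamma P)^i(I-\gamma P)v+(\gamma P)^jv$ and the bound $\|P^jv\|_D\le\|v\|_\infty$ yield
$$\|v\|_D^2\le CR^j\|(I-\gamma P)v\|_D^2+2\gamma^{2j}\|v\|^2 .$$
Take the largest $j$ with $C\beta\rho^2R^j\le1$. Since $\gamma^{2j}=(R^{-j})^{p-1}$, we obtain $v^\top S_\beta v\ge-C'\beta^p\|v\|^2$. Lemma A.1 finishes the proof. $\square$

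**Proof of Proposition 4.6.** Part (a) follows from Lemma A.1 because $S_0$ is positive definite.

For (b), take the ladder with $R^L>8$ and scalar features $\phi(0)=\sqrt\lambda\,\varphi$, $\phi(x)=\sqrt\lambda\,\gamma^{-x}$ for $1\le x\le L$, and $\phi(\dagger)=0$. Choose $\varphi\in(0,\frac12)$ with $2\varphi^2-\varphi+R^{-L}=0$.

The only nonzero values of $M_n/\lambda$ are $\rho\varphi(\varphi-1)$ on advancing from $0$, $\rho_-\varphi^2$ on quitting from $0$, and $\rho\gamma^{-2L}$ on advancing from $L$. Over one episode,
$$\mathbb E\sum_nM_n=0,\qquad \mathbb E\sum_{m<n}M_mM_n=\tfrac12\lambda^2\rho\varphi(\varphi-1)R^{-L}<0 .$$
With $\epsilon=\alpha/\beta$ and $z=w-\epsilon u$, standard TDC reads
$$\Delta z=\alpha M_nu,\qquad \Delta u=-\beta\{M_nz+(\epsilon M_n+\rho_n\phi_n^2)u\}.$$
Expanding the mean episode matrix in $\lambda$ gives, for some $c_1,c_2>0$,
$$\bar G-I=\begin{pmatrix}c_1\lambda^2+O(\lambda^3)&O(\lambda^2)\\O(\lambda^2)&-c_2\lambda+O(\lambda^2)\end{pmatrix}.$$
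For small $\lambda$ the features have norm at most one and the determinant is negative. So $\bar G$ has an eigenvalue greater than one. A small change in $\varphi$ preserves this and makes $M\ne0$. Instability follows as in B.2. $\square$

## Appendix C. Stability below the threshold

**Proof of Theorem 4.3(b).** Let $\kappa=\sqrt R<1$, $\theta=1-\kappa$ and $\epsilon=\alpha/\beta\le1$. Constants depend only on $\gamma$ and $\bar\rho$. Put
$$v_n=\phi_n^\top w_n,\qquad t_n=\phi_n^\top u_n,\qquad Z_n=|v_n|+|v_{n+1}|+|t_n|+|t_{n+1}| .$$
For either algorithm, $\|w_{n+1}-w_n\|+\|u_{n+1}-u_n\|\le C\beta(|\delta_n|+|t_n|)$. For small $\beta$, it follows that $\phi_{n+1}^\top w_n=v_{n+1}+O(\beta Z_n)$ and $\phi_{n+1}^\top u_n=t_{n+1}+O(\beta Z_n)$. Therefore
$$\frac{w_{n+1}-w_n}{\alpha}=\rho_n\{(\gamma v_{n+1}-v_n)\phi_n-\gamma t_n\phi_{n+1}\},\qquad \frac{u_{n+1}-u_n}{\beta}=\rho_n(\gamma v_{n+1}-v_n-t_n)\phi_n,$$
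up to combinations of $\phi_n$ and $\phi_{n+1}$ with coefficients $O(\beta Z_n)$.

For $V_n=\|w_n-\epsilon u_n\|^2+\epsilon\|u_n\|^2+\theta\|w_n\|^2$, expansion gives
$$\frac{V_{n+1}-V_n}{2\alpha}=-\rho_n\{t_n^2+\epsilon t_n(t_n-\gamma t_{n+1})+\theta v_n(v_n-\gamma v_{n+1})+\theta\gamma t_nv_{n+1}\}+O(\beta Z_n^2).$$
If $X$ is $\mathcal F_n$-measurable, then $\gamma|\mathbb E\rho_nXY|\le\kappa(\mathbb EX^2\,\mathbb EY^2)^{1/2}$. With $T_n=\mathbb Et_n^2$ and $U_n=\mathbb Ev_n^2$, Young's inequality gives
$$\frac{\mathbb E(V_{n+1}-V_n)}{\alpha}\le-T_n-\theta^2U_n+\epsilon\kappa(T_{n+1}-T_n)+\theta(U_{n+1}-U_n)+C\beta(T_n+T_{n+1}+U_n+U_{n+1}).$$
Multiply by $\alpha$ and sum over $n\le N$. The terms at time $N+1$ on the right are at most $C\beta\,\mathbb EV_{N+1}$. For small $\beta_0$ we conclude that $\sum_n(T_n+U_n)<\infty$. In particular, the increments of $w_n$ and $u_n$ tend to zero in $L^2$.

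Choose $j$ with $\mathbb E(\phi_{n+j}\phi_{n+j}^\top\mid\mathcal F_n)\succeq\Gamma/2$ for all $n$. Then
$$\tfrac12\mathbb E\,w_n^\top\Gamma w_n\le2U_{n+j}+2\mathbb E\|w_{n+j}-w_n\|^2\to0 .$$
The same argument applies to $u_n$. $\square$

## Appendix D. Finite-time analysis of fully implicit TDC

**Proof of Theorem 4.8.** Write
$$e_n=w_n-w_\star,\qquad y_n=(e_n,u_n),\qquad D_n=\|y_{n+1}-y_n\|^2,\qquad t_n=\phi_n^\top u_n .$$
Let $\epsilon_n=\alpha_n/\beta_n$ and $B=1+2\bar\rho\beta_1$. By (3), $\epsilon_n^2\bar\rho\le1/(4B)$ and $\epsilon_n\le\frac12$. The sequence $\epsilon_n$ is nonincreasing, and $\alpha_{n+1}\ge\alpha_n/2$.

In Steps 1–4, $O(\cdot)$ and $K_1,K_2,K_3$ stand for constants bounded by an absolute power of $\Theta$. They do not depend on the parameter $\theta\in(0,1]$, which is finally taken to be a sufficiently high negative power of $\Theta$.

For $y=(e,u)$ and $\epsilon\le\frac12$, define $\mathcal E_\epsilon(y)=\|e-\epsilon u\|^2+\epsilon\|u\|^2$. Then
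$$\tfrac12\epsilon\|y\|^2\le\tfrac12(\|e\|^2+\epsilon\|u\|^2)\le\mathcal E_\epsilon(y)\le2\|y\|^2 .\tag{10}$$

**Step 1: energy.** Both updates in (2) use the same TD error, so
$$(e_{n+1}-e_n)-\epsilon_n(u_{n+1}-u_n)=\alpha_n\rho_nh_nd_n .$$
Expanding $\mathcal E=\mathcal E_{\epsilon_n}$ about $y_{n+1}$, the terms containing $d_n^\top e_{n+1}$ cancel:
$$\mathcal E(y_{n+1})-\mathcal E(y_n)=2\alpha_n\{\xi_n^\top u_{n+1}-\rho_nh_n^2-\epsilon_n\rho_nh_n(h_n-\gamma t_{n+1})\}-\mathcal E(y_{n+1}-y_n).$$
We bound the right side with three inequalities:
$$2\epsilon_n\gamma\rho_nh_nt_{n+1}\le\rho_nh_n^2+\frac{t_{n+1}^2}{4B},\qquad \rho_nh_n^2+\frac{\|u_{n+1}-u_n\|^2}{2\beta_n}\ge\frac{\rho_nt_n^2}{B},$$
$$\mathcal E(y_{n+1}-y_n)\ge\frac{\alpha_n}{2\beta_n}\|u_{n+1}-u_n\|^2+\frac{\alpha_n}{4\beta_n}D_n .$$
The second is Cauchy–Schwarz applied to $t_n=h_n-\phi_n^\top(u_{n+1}-u_n)$. The third uses (10). Since $\mathbb E\rho_nt_n^2=\mathbb Et_n^2$,
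$$\mathbb E\{\mathcal E(y_{n+1})-\mathcal E(y_n)\}\le\alpha_n\mathbb E\Big\{2\xi_n^\top u_{n+1}-\frac{t_n^2}{B}+\frac{t_{n+1}^2}{4B}-\frac{D_n}{4\beta_n}\Big\}.\tag{11}$$

**Step 2: a cross term.** Let $\mathcal C_\epsilon(y)=\epsilon\,e^\top M^{-1}u$. From (2),
$$\epsilon_n(u_{n+1}-u_n)=\alpha_n(\xi_n-M_ne_{n+1}-\rho_nh_n\phi_n),\qquad e_{n+1}-e_n=\alpha_n(\xi_n-M_ne_{n+1}-\gamma\rho_nh_n\phi_{n+1}).$$
Put $F_n(y)=e^\top M^{-1}\{\xi_n-(M_n-M)e\}$. Substitute the two increments, replace $y_{n+1}$ by $y_n$ at the cost of terms in $\sqrt{D_n}$, and apply Young's inequality. This gives
$$\frac{\mathcal C_{\epsilon_n}(y_{n+1})-\mathcal C_{\epsilon_n}(y_n)}{\alpha_n}\le-\tfrac34\|e_n\|^2+F_n(y_n)+\epsilon_n\xi_n^\top M^{-1}u_n+K_1\big(\|u_n\|^2+D_n+\bar\xi\sqrt{D_n}\big).$$
Let $K_2=(K_1+1)\|\Gamma^{-1}\|$. If $\theta K_2\le1/(2B)$, then
$$-\frac{t_n^2}{2B}\le-\theta(K_1+1)\|u_n\|^2+\theta K_2u_n^\top(\Gamma-\phi_n\phi_n^\top)u_n .$$
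Set $Q_\epsilon=\mathcal E_\epsilon+\theta\mathcal C_\epsilon$ and hold $\epsilon=\epsilon_n$ fixed. By (11) and $\alpha_{n+1}\ge\alpha_n/2$, the expected increment of $Q_\epsilon(y_n)-\alpha_nt_n^2/(2B)$ is at most
$$\alpha_n\mathbb E\Big\{-\tfrac34\theta\|y_n\|^2+G_n(y_n)+\epsilon_nG_n'(y_n)-\frac{D_n}{4\beta_n}+O\big(\theta D_n+\bar\xi\sqrt{D_n}\big)\Big\},\tag{12}$$
where
$$G_n(y)=2\xi_n^\top u+\theta F_n(y)+\theta K_2u^\top(\Gamma-\phi_n\phi_n^\top)u,\qquad G_n'(y)=\theta\xi_n^\top M^{-1}u .$$

**Step 3: Markovian noise.** Each of $G_n,G_n'$ has stationary mean zero for fixed $y$. Each is a quadratic form of norm $O(\theta)$ plus a linear form of norm $O(\bar\xi)$. Define
$$\Psi(x,y)=\sum_{j\ge1}\mathbb E\{G_j(y)\mid x_1=x\}+K_3(\theta\|y\|^2+\bar\xi\|y\|),$$
and define $\Psi'$ likewise from $G'$. The series multiplies coefficient bounds by at most $\tau$, so $K_3$ can be chosen to make $\Psi,\Psi'\ge0$.

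We have $\mathbb EG_n(y_n)=\mathbb E\Psi(x_n,y_n)-\mathbb E\Psi(x_{n+1},y_n)$. Since $\Psi\ge0$ and $\alpha_n$ is nonincreasing,
$$\alpha_n\mathbb EG_n(y_n)\le\alpha_n\mathbb E\Psi(x_n,y_n)-\alpha_{n+1}\mathbb E\Psi(x_{n+1},y_{n+1})+\alpha_n\mathbb E\,O\big(\theta\|y_n\|\sqrt{D_n}+\theta D_n+\bar\xi\sqrt{D_n}\big).$$
The same holds for $G'$ with weights $\alpha_n\epsilon_n$. Define
$$W_n=Q_{\epsilon_n}(y_n)-\frac{\alpha_nt_n^2}{2B}+\alpha_n\Psi(x_n,y_n)+\alpha_n\epsilon_n\Psi'(x_n,y_n).$$
Let $\tilde W_{n+1}$ be $W_{n+1}$ with $Q_{\epsilon_n}$ in place of $Q_{\epsilon_{n+1}}$.

For small $\theta$, Young's inequality bounds all the $O(\cdot)$ terms here and in (12) together by $\frac\theta4\|y_n\|^2+D_n/(4\beta_n)+O(\beta_n\bar\xi^2)$. Hence
$$\mathbb E\tilde W_{n+1}\le\mathbb EW_n-\tfrac12\theta\alpha_n\mathbb E\|y_n\|^2+O(\alpha_n\beta_n\bar\xi^2).\tag{13}$$

**Step 4: contraction.** Take $\theta\|M^{-1}\|\le\frac14$, so that $|\theta\mathcal C_\epsilon|\le\mathcal E_\epsilon/4$. Since $B\ge2\beta_n$, we also have $\alpha_nt_n^2/(2B)\le\mathcal E_{\epsilon_n}(y_n)/4$. With (10), for small $\theta$,
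$$\tfrac12\mathcal E_{\epsilon_n}(y_n)\le W_n\le2\mathcal E_{\epsilon_n}(y_n)+O(\alpha_n\beta_n\bar\xi^2),\qquad Q_{\epsilon_n}(y_{n+1})\le\tfrac52\tilde W_{n+1}.$$
To handle the change in $\epsilon$, put $z=e-\epsilon u$ and note that
$$-\partial_\epsilon Q_\epsilon=2z^\top u-\|u\|^2-\theta e^\top M^{-1}u\le\tfrac94\|z\|\|u\|-\tfrac78\|u\|^2\le2Q_\epsilon .$$
It follows that $W_{n+1}\le\exp\{5(\epsilon_n-\epsilon_{n+1})\}\tilde W_{n+1}$. Combining this with (10) and (13),
$$\mathbb EW_{n+1}\le\exp\{5(\epsilon_n-\epsilon_{n+1})\}\big\{(1-\theta\alpha_n/8)\mathbb EW_n+O(\alpha_n\beta_n\bar\xi^2)\big\}.$$
The exponential factors have product at most $\exp(5/2)$. Iterate this inequality and split the noise sum at $n/2$. Telescoping gives
$$\sum_{i\le n}\alpha_i\beta_i\prod_{j=i+1}^n(1-\theta\alpha_j/8)\le\frac8\theta\big\{\beta_1\exp(-\theta n\alpha_n/16)+2\beta_n\big\}.$$
Since $\|e_n\|^2+\epsilon_n\|u_n\|^2\le4W_n$, this proves (a), including stability.

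For (b), we have $\bar\xi=0$. Take $\theta=0$, so that $\Psi=\Psi'=0$. The same argument gives $\mathbb EW_n\le\exp(5/2)\,\mathbb EW_N$, and $W_N\le2\|y_N\|^2$. Finally, $8\exp(5/2)<100$.

**Step 5: averaging.** In (c), $\epsilon_n=\epsilon$ is constant, and we let $O(\cdot)$ depend on all parameters. The recursion is $y_{n+1}-y_n=\beta_n(\tilde\xi_n-H_ny_{n+1})$, where $\tilde\xi_n=(\epsilon\xi_n,\xi_n)$ and $H_n$ has stationary mean
$$H=\begin{pmatrix}\epsilon M&\epsilon(\Gamma-M^\top)\\M&\Gamma\end{pmatrix}.$$
This matrix is invertible because $M$ is. Rearranging,
$$H\sum_{i\le n}y_i=\sum_{i\le n}\{\tilde\xi_i-(H_i-H)y_i\}-\sum_{i\le n}H_i(y_{i+1}-y_i)-\sum_{i\le n}\frac{y_{i+1}-y_i}{\beta_i}.$$
In $L^2$, Step 4 gives $y_i=O(i^{-\sigma/2})$, and hence $y_{i+1}-y_i=O(i^{-\sigma})$.

By the Poisson equation, the first sum is a martingale with $L^2$-bounded increments, plus bounded boundary terms, plus a term of order $\sum_{i\le n}i^{-\sigma}$. The second sum is $O(n^{1-\sigma})$. The third is $O(n^{\sigma/2})$ by summation by parts. For $\sigma\ge\frac12$ all three are $O(\sqrt n)$ in $L^2$, which proves (c). $\square$
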